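# Federated Contextual Bandits Can Be Exponentially Cheaper than Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated contextual bandits (FCB) can be reduced to federated learning (FL). For a general function class, however, the reduction does not say how much communication the FL step needs, or whether that step is necessary. This work answers both questions for every finite class $\mathcal F$, with $M$ agents whose data distributions are unknown and heterogeneous. With $T$ samples and $B$ bits per agent, the optimal excess risk of FL is $\rho_B(\mathcal F)/(MT)$, and the optimal regret of FCB with a fixed number of arms is $\sqrt{\kappa_B(\mathcal F)MT}$. Here $\rho_B$ and $\kappa_B$ are explicit spectral indices. The upper and lower bounds match up to polylogarithmic factors once $M$ and $T$ are polynomially large. The bandit index is never much larger than the FL index, and it can be exponentially smaller. For step functions with two jumps, polylogarithmically many bits per agent give regret $\tilde O(\sqrt{MT})$. On the same budget, FedIGW suffers $\tilde\Omega(M^{5/8}\sqrt T)$ whichever FL protocol it uses. For a single ReLU neuron, every algorithm needs communication exponential in the dimension to obtain a linear speedup.

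## 1 Introduction

Federated learning (FL) lets many agents fit one model without pooling their data (McMahan et al., 2017). Federated contextual bandits (FCB) carry this idea to sequential decisions. The aim is a linear speedup with little communication: $M$ agents acting for $T$ steps should incur total regret of order $\sqrt{MT}$ instead of $M\sqrt T$.

Most FCB designs are tailored to linear rewards and their relatives. Shi et al. (2024) proposed a general alternative, FedIGW, which turns any FL protocol with excess risk $\mathcal E$ into a $K$-armed policy with per-step regret $O(\sqrt{K\mathcal E})$. For a finite class $\mathcal F$, it attains regret $\tilde O(\sqrt{KMT\log|\mathcal F|})$ with $O(\log T)$ calls to an exact FL solver.

However, the number of calls does not measure communication, since one call may have to move all the data. Two questions remain. For which function classes does a communication-efficient FL protocol exist? And when none exists, is efficient FCB also impossible? This work answers both.

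- **The risk–communication trade-off of FL.** For every class, the optimal excess risk with $B$ bits per agent is governed by an index $\rho_B(\mathcal F)$. This index compares the spread of a prior on $\mathcal F$ with the variance in its top $B$ principal components.

- **The regret–communication trade-off of FCB.** The optimal regret is governed by a second index $\kappa_B(\mathcal F)$. Both upper bounds allow arbitrary unknown heterogeneous distributions. Both lower bounds cover fully interactive protocols, even with one known common distribution.

- **An exponential separation.** Always $\kappa_B=O(\rho_B\log|\mathcal F|)$, but simple classes have $\kappa_B=O(1)$ and $\rho_B=\Omega(|\mathcal F|/B)$. The reason is that a bandit algorithm decides which agents hold the exploratory data. It can concentrate these data at a few agents and give them most of the bits. Designs in which all agents follow one policy, including FedIGW, provably lose this advantage.

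**Key related works.** For linear rewards and a known context distribution, Amani et al. (2023) showed that $\tilde\Theta(d)$ bits per agent are necessary and sufficient. Tight communication bounds in statistics likewise concern particular models, such as sparse means (Shamir, 2014; Braverman et al., 2016) and smooth functions (Zhu & Lafferty, 2018). For arbitrary classes, the closest results relate bounded communication to statistical queries up to polynomial factors (Steinhardt et al., 2016; Feldman, 2017). They concern one sample per party and do not decide whether a linear speedup is possible. Appendix B credits the techniques used here.

## 2 Federated Learning and Federated Contextual Bandits

### 2.1 Problem Formulation

**Rewards.** Let $\mathcal Z$ be a finite set of features and $\mathcal F\subset[0,1]^{\mathcal Z}$ a known finite class with $|\mathcal F|\ge2$. All functions vanish at a null feature $\perp\in\mathcal Z$. An *item* is a pair $(z,c)$ of a feature and an observed offset. Its reward lies in $[0,1]$ and has mean
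$$c+\alpha f^*(z),$$
where $f^*\in\mathcal F$ is unknown and the gain $\alpha\in[-1,1]$ is known.

Taking $c=0$, $\alpha=1$ and $z$ a context–action pair gives the synchronous model of Shi et al. (2024). Our upper bounds hold for all offsets and gains, and our lower bounds choose them. The offsets make each difference between functions relevant to some decision, and the gain sets the signal-to-noise ratio.

**FL.** Agent $m$ holds $T$ i.i.d. items with their rewards. Its features have an unknown law $\mu_m$, and $\mu=\frac1M\sum_m\mu_m$. The server outputs a function $\hat f$, whose excess risk is $\mathbb E\|\hat f-\alpha f^*\|_\mu^2$.

**FCB.** At each of $T$ steps, agent $m$ sees a context $x=(z_a,c_a)_{a\in[K]}$ of $K\ge2$ items, drawn independently from its own unknown law. It pulls one arm and observes that arm's reward. The regret $\mathrm{Reg}(T)$ is the expected gap to the best mean reward, summed over agents and steps.

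**Federation.** Between steps, agents send bits to a server, which relays them to everyone. Shared randomness is free. The transcript and the shared randomness determine who speaks next and when play resumes. A budget of $B$ bits per agent means that at most $MB$ bits are sent in total.

Throughout, $\Lambda=\ln(2MT|\mathcal F||\mathcal Z|)$, and $\tilde O$ hides powers of $\Lambda$. In bounds, $c$ and $C$ denote positive absolute constants.

### 2.2 Two Spectral Indices

For distributions $\nu$ on $\mathcal F$ and $\mu$ on $\mathcal Z$, view $f\sim\nu$ as a random vector in $L^2(\mu)$. Let $\mathrm{KF}_j(\nu,\mu)$ be the sum of the $j$ largest eigenvalues of its covariance, that is, its Ky Fan norm. Below, $f$ and $f'$ are independent draws from $\nu$.

**Definition 2.1.** The *FL index* is
$$\rho_B(\mathcal F)=\sup\frac{r^2}{\mathrm{KF}_B(\nu,\mu)},$$
over all $\nu,\mu$ and $r>0$ with $\mathbb P(\|f-f'\|_\mu\ge r)\ge1/5$. The *FCB index* is
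$$\kappa_B(\mathcal F)=\sup\frac{\Delta^2/k}{\mathrm{KF}_{kB}(\nu,\mu)},$$
over all $\nu,\mu$, $\Delta>0$ and integers $k\ge1$ with $\mathbb P(|f(z)-f'(z)|\ge\Delta)\ge1/k$ for every $z$ in the support of $\mu$. A feasible tuple is called a *witness*.

The second definition reflects the cost of exploration. When disagreements have frequency $1/k$, a bandit can afford to explore about a $1/k$ fraction of the time. If $M/k$ agents do all of this exploration, each of them can report $kB$ numbers.

Both indices are invariant under scaling of $\mathcal F$. Two-point priors give $\rho_B\ge4$ and $\kappa_B\ge2$. The covariance of a witness has trace at least $r^2/10$, respectively $\Delta^2/(2k)$, and rank less than $|\mathcal F|$. Hence both indices are at most $10\lceil|\mathcal F|/B\rceil$, and we only consider integers $1\le B\le|\mathcal F|$. Lowering $B$ to $B'$ raises either index by a factor of at most $B/B'$.

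**Table 1: The two indices on some classes (see Section 4.2).**

| Class | FL index $\rho_B$ | FCB index $\kappa_B$ |
|---|---|---|
| Linear, dimension $d$ | $O(\lceil d/B\rceil)$ | $O(\lceil d/B\rceil)$ |
| Indicators of single points in $[D]$ | $\Theta(D/B)$ | $O(1)$ |
| Linear with $j\ge2$ unknown change points | unbounded | $O(\lceil jd/B\rceil)$ |
| One ReLU neuron, dimension $d$ | at least $2^{\Omega(d)}/B$ | at least $2^{\Omega(d)}/B$ |

## 3 FedZoom and FedScout: Protocols for General Classes

**FL: FedZoom.** The server keeps a set of candidates of diameter at most $r$. In each round, a small weighted sample of unlabeled features reveals the geometry of this set. A zero-sum game then selects a linear sketch, which every agent evaluates on its data. The answers either remove a tenth of the candidates or allow $r$ to be halved. Appendix D gives the details.

**FCB: FedScout.** The core is a routine $\mathrm{Scout}(\Delta)$, in which agents see features for free and may request their labels. It learns $\alpha f^*$ to accuracy $\Delta$ outside a set of mass $\tilde O(\epsilon/\Delta)$, while requesting only a $\tilde O(\epsilon/\Delta)$ fraction of the labels. Appendix E specifies the routine and the resolution $\epsilon$.

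FedScout runs in epochs of lengths $1,2,4,\ldots$. Each epoch starts with $A_1(x)=[K]$ and processes the levels $\Delta_j=2^{-j}\ge\epsilon$ in turn.

1. At each step, an agent draws a candidate arm uniformly from $A_j(x)$ and presents its feature to $\mathrm{Scout}(\Delta_j)$.
2. If the label is requested, the agent pulls the candidate. Otherwise it pulls an arm from the final set of the previous epoch.
3. When Scout returns $\hat f_j$, the set $A_{j+1}(x)$ keeps the arms of $A_j(x)$ whose score $c_a+\hat f_j(z_a)$ is within $2\Delta_j$ of the best score in $A_j(x)$.

## 4 Theoretical Guarantees: Matching Bounds and a Separation

### 4.1 General Guarantees

Let $\delta\le1$ be a lower bound on the nonzero differences $|f(z)-f'(z)|$. We call $M,T$ *large* if both are at least $(|\mathcal F|/\delta)^C$.

**Theorem 4.1 (FL).**

(a) For all $M,T$, FedZoom sends at most $C\Lambda^4(MB+B^3\rho_B^4)$ bits and has excess risk at most $C\Lambda^2\rho_B/(MT)$.

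(b) For large $M,T$, every protocol with $B$ bits per agent has excess risk at least $c\rho_B/(MT)$ on some instance.

**Theorem 4.2 (FCB).**

(a) For all $M,T$, FedScout sends at most $C\Lambda^5MB$ bits and has
$$\mathrm{Reg}(T)\le C\Lambda^5\big(K\sqrt{\kappa_BMT}+M\big).$$

(b) For large $M,T$, every algorithm with $B$ bits per agent has, on some instance,
$$\mathrm{Reg}(T)\ge c\sqrt{\kappa_BMT/\ln|\mathcal F|}.$$

Running the protocols with $\lfloor B/(C\Lambda^5)\rfloor$ in place of $B$ gives the following.

**Corollary 4.3.** Let $K$ be fixed, let $T\ge M$ be large, and let $B\ge C\Lambda^5$. With $B$ bits per agent, the minimax excess risk is $\tilde\Theta(\rho_B/(MT))$ and the minimax regret is $\tilde\Theta(\sqrt{\kappa_BMT})$.

Call an FCB algorithm *shared-policy* if, at each step, all agents sample from one kernel $p_t(\cdot\mid x)$ determined by the transcript and the shared randomness. FedIGW is shared-policy for every choice of FL protocol, epochs and learning rates.

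**Theorem 4.4 (Separation).**

(a) For every class, $\kappa_B\le C\rho_B\ln|\mathcal F|$.

(b) Let $\mathcal F$ consist of the indicators of single points of $[D]$, with $D\ge16$. Then $\kappa_1\le64$ and $\rho_B\ge2D/B$. If $M\ge D^4$ and $T\ge D^2\ln(100M)$, every shared-policy algorithm with $B$ bits per agent has regret at least $c\sqrt{DMT/B}$ on some instance.

Take $T=M=D^4$ and $K=2$. FedScout attains regret $\tilde O(\sqrt{MT})$ with $O(\log^5D)$ bits per agent. On that budget, FedIGW has regret $\tilde\Omega(M^{5/8}\sqrt T)$. To match FedScout, it needs $\tilde\Omega(D)$ bits per agent.

### 4.2 Some Concrete Classes

**Proposition 4.5.**

(a) If $\mathcal F$ spans a space of dimension $d$, both indices are at most $10\lceil d/B\rceil$.

(b) Suppose $z=(u,w)\in\mathbb R\times\mathbb R^d$, and each $f$ has the form $\langle\vartheta_f(u),w\rangle$ with $\vartheta_f$ piecewise constant on $j+1\ge2$ intervals. Then $\kappa_B\le4\lceil8jd/B\rceil$.

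(c) If $64$ divides $d$, there is a class of at most $3^d$ single ReLU neurons on $\{\pm1\}^d$, with values in $\{0,1\}$, for which $\kappa_B\ge2^{d/96}/B$.

The family in (b) includes the point indicators when $j\ge2$. Segmented linear models therefore admit communication-efficient FCB, although they admit no communication-efficient FL at the pooled rate. For the class in (c), pooling the data gives regret $\mathrm{poly}(d)\sqrt{MT}$ at $M=T=2^{Cd}$. Any algorithm achieving this needs $2^{\Omega(d)}$ bits per agent.

## 5 Conclusions

We determined, up to polylogarithmic factors, how communication limits FL and FCB on an arbitrary finite class. The two problems are governed by different indices, and reducing FCB to FL can increase the required communication exponentially. For such classes, an FCB design must coordinate which agents explore as well as how their data are aggregated.

## A Limitations and Future Works

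- **Precision.** The hidden factors include powers of $\log|\mathcal F|$, so the results are coarse for parametric classes. The dependence on $K$ is not optimized. The lower bounds need $M,T$ to be polynomial in the parameters of a witness, though a witness from any subclass may be used.
- **Practicality.** The protocols are not computationally efficient. They upload some unlabeled features, assume synchronous agents, and rely on a free broadcast. One call of Scout may use up to $M$ sequential rounds.

## B Additional Related Works

- **Linear models.** Wang et al. (2020) divide exploration among agents when the action set is fixed. Sketching reduces communication in linear regression (Ghadiri et al., 2024) and linear FCB (Yang et al., 2026).
- **Upper-bound tools.** FedZoom uses sensitivity sampling (Langberg & Schulman, 2010). The first stage of Scout adapts distributed halving (Balcan et al., 2012). Its last stage combines a minimax design, in the spirit of Lattimore & Szepesvári (2020), with an optimism bonus as in Zhang (2022). Chen & Rakhlin (2025) use minimax designs to treat general classes under privacy and query constraints.
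- **Lower-bound tools.** Lemma F.1 follows the local information bounds of Barnes et al. (2020) and Acharya et al. (2020), extended here to adaptively requested labels. The FL hardness of point indicators is a form of the hide-and-seek problem of Shamir (2014).

## C Notations and Supporting Facts

"W.h.p." means with probability at least $1-e^{-C\Lambda}$, for a constant $C$ that covers all union bounds. A protocol about to exceed its allowance of bits or data stops and returns an arbitrary function in the class.

In Appendices D and E we replace $\mathcal F$ by $\alpha\mathcal F$ and subtract offsets from rewards. A label is then $y=f^*(z)+\xi$, with $|\xi|\le1$ and $\mathbb E[\xi\mid z]=0$. We write $\rho=\rho_B$ and $\kappa=\kappa_B$.

Besides scalar concentration and the minimax theorem, we use the following facts.

**(F1)** On independent samples with bounded labels, least squares over $\mathcal F$ satisfies $\sum_i\mathbb E_{z_i}(\hat f-f^*)^2\le C_0\Lambda$ w.h.p. (Shi et al., 2024, Lemma D.2). Conditioning on the features gives the same bound in sample.

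**(F2)** For fixed vectors $v_i$ and independent centered $|\xi_i|\le1$, w.h.p. $\|\sum\xi_iv_i\|^2\le C\Lambda\sum\|v_i\|^2$ (Pinelis, 1994).

**(F3)** (Johnson–Lindenstrauss.) For fixed $x,x'$, a normalized Gaussian matrix $J$ with $CB\Lambda$ rows satisfies $|\langle Jx,Jx'\rangle-\langle x,x'\rangle|\le\|x\|\|x'\|/(2\sqrt B)$ w.h.p.

**(F4)** (Little Grothendieck theorem; Pisier, 2012.) Let $S$ be finite and let $A$ map $\ell_\infty(S)$ linearly to a Hilbert space. Some probability vector $w$ on $S$ satisfies $\|A\phi\|^2\le\frac\pi2\|A\|^2\sum_zw(z)\phi(z)^2$ for all $\phi$.

## D Proofs for Theorem 4.1(a)

We first show that a small FL index bounds the envelope of every ball.

**Lemma D.1.** Fix $f_\circ\in\mathcal F$ and put $h_f=f-f_\circ$. Suppose $\|h_f\|_{\hat\mu}^2\le2r^2$ for all $f\in V\subseteq\mathcal F$, where $\hat\mu$ is a distribution and $r^2\ge1/(MT)$. Then $e=\max_{f\in V}h_f^2$ satisfies $\hat\mu(e)\le C\Lambda B\rho^2r^2$.

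*Proof.* Features with $e\le r^2$ contribute at most $r^2$. The rest fall into $O(\Lambda)$ regions of the form $\{\Delta^2<e\le4\Delta^2\}$. For such a region, of mass $\beta$, put $S=\beta\Delta^2/(2r^2)$. It suffices to prove $S\le CB\rho^2$, so assume $S\ge100B$.

Draw $s=\lceil\sqrt{BS}\rceil$ independent features $z_i$ from $\hat\mu$ conditioned on the region, and let $f_i$ attain $e(z_i)$. The matrix $(h_{f_i}(z_j))$ has diagonal entries of magnitude in $(\Delta,2\Delta]$. Each off-diagonal entry has second moment at most $\Delta^2/S$. Fix an outcome in which their mean square is at most this value.

Use the uniform distributions on rows and columns. By Markov's inequality, at least $96\%$ of the off-diagonal entries have magnitude at most $\Delta/2$. So most pairs of rows have squared distance at least $\Delta^2/(4s)$. Splitting off the diagonal gives
$$\mathrm{KF}_B\le 8B\Delta^2/s^2+2\Delta^2/S\le10\Delta^2/S.$$
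Hence $\rho\ge S/(40s)\ge\sqrt{S/B}/80$. ∎

*Proof of Theorem 4.1(a).* If $T\le C\Lambda$, upload all samples with unbiased rounding and apply (F1). Otherwise split each agent's data into $C\Lambda$ equal blocks, one per round. Each round then has $N\ge cMT/\Lambda$ fresh samples.

We maintain a set $V\ni f^*$ of $\mu$-diameter at most $r$, starting from $V=\mathcal F$ and $r=1$. Once $r^2\le C\Lambda\rho/N$, we output any member of $V$. We show that w.h.p. each earlier round halves $r$ or removes a tenth of $V$. Thus $O(\Lambda)$ rounds suffice, and the risk is as claimed.

**Step 1: learning the geometry.** Fix $f_\circ\in V$ and define $h_f$ and $e$ as in Lemma D.1. Let $\hat\mu$ be the empirical law of the round's features. By Bernstein's inequality, squared distances in $V$ under $\hat\mu$ and $\mu$ differ by at most $r^2/20$ w.h.p.

Put $\varepsilon=c/(B\rho)$. Each feature is uploaded independently with probability
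$$p(z)=\min\{1,C\Lambda e(z)/(N\varepsilon^2r^2)\}$$
and given weight $1/(Np(z))$. Call the resulting measure $\tilde\mu$. The random summands of $\tilde\mu(h_fh_{f'})$ are bounded by $\varepsilon^2r^2/(C\Lambda)$, and $\hat\mu|h_fh_{f'}|\le2r^2$. So w.h.p.
$$|\tilde\mu(h_fh_{f'})-\hat\mu(h_fh_{f'})|\le\varepsilon r^2\qquad\text{for all }f,f'\in V.\tag{1}$$
By Lemma D.1, w.h.p. at most $C\Lambda^2B^3\rho^4$ features are uploaded.

**Step 2: choosing a sketch.** In this step, norms refer to $\tilde\mu$. Call $f_0\in V$ *isolated* if at most half of $V$ is at distance less than $r/10$ from it. A *frame* is a family of at most $B$ orthonormal functions, each unit combination of which equals $\sum_fc_fh_f$ on $\mathcal Z$ for some coefficients with $\|c\|_1^2\le200B\rho/r^2$.

Consider a game in which the server picks a frame, with projection $\Pi$. The opponent picks an isolated $f_0$ and a set $U\subseteq V$ with $|U|\ge0.9|V|$. The server's payoff is the average of $\|\Pi(f-f_0)\|^2$ over $f\in U$.

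Fix a mixed strategy of the opponent, with independent draws $(f_0,U)$ and $(f_0',U')$. Let $f$ be uniform in $U$, and let $\nu$ be the equal mixture of the laws of $f_0$ and $f$. Since $f_0'$ is isolated, $\|f-f_0'\|\ge r/10$ with probability at least $4/9$. Two draws from $\nu$ are therefore this far apart with probability at least $2/9$. Rescaling $\tilde\mu$ does not change the ratio defining $\rho$, so $\mathrm{KF}_B(\nu,\tilde\mu)\ge r^2/(100\rho)$.

Among the top $B$ eigenpairs $(\lambda_i,\phi_i)$, keep those with $\lambda_i\ge r^2/(200B\rho)$. Their eigenvalues sum to at least $r^2/(200\rho)$. We can write $\phi_i=\mathbb E_\nu[g_i(f)h_f]$, with the $g_i$ orthogonal in $L^2(\nu)$ and $\|g_i\|_\nu^2=1/\lambda_i$. These functions thus form a frame.

Let $P$ be the expected payoff of this frame. Averaging the triangle inequality over $U\cap U'$ gives $\mathbb E\|\Pi(f_0-f_0')\|^2\le5P$. It follows that $\mathbb E\|\Pi(f-f_0')\|^2\le12P$. The projected variance of $\nu$ is then at most $8.5P$, so $P\ge r^2/(1700\rho)$.

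By the minimax theorem, a finite mixture of frames guarantees payoff at least $r^2/(2000\rho)$. Stack these frames, scaled by the square roots of their probabilities, into a vector-valued function $\Phi$. Put $u_f=\tilde\mu(\Phi h_f)$. Then
$$\frac1{|U|}\sum_{f\in U}\|u_f-u_{f_0}\|^2\ge\frac{r^2}{2000\rho}\qquad\text{for every choice }(f_0,U)\text{ of the opponent}.\tag{2}$$
By (1), unit combinations in a frame have squared $\hat\mu$-norm at most $1+200B\rho\varepsilon\le2$. Together with (1) applied to $h_{f^*}$, this gives
$$\hat\mu(\Phi\Phi^\top)\preceq2I,\qquad\hat\mu\|\Phi\|^2\le2B,\qquad\|\hat\mu(\Phi h_{f^*})-u_{f^*}\|\le b:=\varepsilon r\sqrt{200B\rho}.$$

**Step 3: querying.** Let $Y=\frac1N\sum\Phi(z)(y-f_\circ(z))$, summed over the round's samples. Draw a shared $J$ as in (F3). Each agent sends $J$ times its part of this sum, with $O(\Lambda)$ bits per coordinate, so the server knows $JY$ to within $1/N$. The server picks $\hat f\in V$ with $Ju_{\hat f}$ closest to the received vector.

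The design does not depend on this round's labels. By (F2), w.h.p. $W=Y-u_{f^*}$ has norm at most $b+C\sqrt{B\Lambda/N}$, and its component along each $u_f-u_{f^*}$ is at most $b+C\sqrt{\Lambda/N}$. For $x=u_{\hat f}-u_{f^*}$, the choice of $\hat f$ and (F3) give
$$\tfrac12\|x\|^2\le\|Jx\|^2\le2\langle x,W\rangle+\|x\|\|W\|/\sqrt B+3\|x\|/N.$$
So $\|x\|\le C(b+\sqrt{\Lambda/N})$. For suitable constants in $\varepsilon$ and in the stopping rule, this is at most $t:=r/(100\sqrt\rho)$.

The set $U=\{f\in V:\|u_f-u_{\hat f}\|\le t\}$ therefore contains $f^*$. If $|U|<0.9|V|$, replace $V$ by $U$. Otherwise (2) shows that $f^*$ is not isolated, since $4t^2<r^2/(2000\rho)$. In that case keep only the non-isolated functions. Any two of them have a common neighbor, so they are within $r/5$ under $\tilde\mu$ and within $r/2$ under $\mu$. We may thus halve $r$.

Each round sends $C\Lambda^2MB+C\Lambda^3B^3\rho^4$ bits, which completes the proof. ∎

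## E Proofs for Theorem 4.2(a)

In a *block*, each agent $m$ sees $n\le T$ fresh features from $\mu_m$ and may request their labels. Set
$$R^2=C_2\Lambda^2/n,\qquad\epsilon=R\sqrt{\Lambda\kappa/M},\qquad k=\lceil\Delta/\epsilon\rceil,\qquad q=kB,$$
where $\epsilon\le\Delta\le1$. Note that $k\epsilon/2\le\Delta\le k\epsilon$.

**Proposition E.1.** $\mathrm{Scout}(\Delta)$ uses at most $C\Lambda$ blocks and $C\Lambda^3MB$ bits, and at most $C\Lambda^2Mn/k$ labels in expectation. It returns a public function $\hat f$ with
$$\mathbb E\,\mu(|\hat f-f^*|\ge\Delta)\le C\Lambda/k.$$

If $n<B$, the agents request each label of one block with probability $1/k$ and upload the results with unbiased rounding. Treating unrequested samples as $(\perp,0)$, (F1) gives squared error at most $C\Lambda k/(Mn)$. Markov's inequality then proves the claim. We assume $n\ge B$ from now on.

### E.1 A Coarse Center

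Start with $V=\mathcal F$ and repeat the following on fresh blocks.

1. Let $f_\circ$ be a pointwise median of $V$.
2. Agent $m$ draws $U_m$ uniformly from $[0,1]$ and requests its first $n_m=\lfloor n\min\{1,1/(kU_m)\}\rfloor$ labels. It computes the least-squares fit $\hat f_m\in\mathcal F$.
3. The agent *objects* if $\sum_{i\le n_m}(\hat f_m-f_\circ)^2(z_i)\ge20C_0\Lambda$, and reports this with one bit. If nobody objects, stop.
4. The first objector draws $C\Lambda$ of its labeled features, with probabilities proportional to $(\hat f_m-f_\circ)^2$. It sends them with the signs of $\hat f_m-f_\circ$.
5. Keep those $f\in V$ for which $f-f_\circ$ strictly has the reported sign on at least $90\%$ of these features.

**Lemma E.2.** The loop ends within $C\Lambda$ iterations. At the end, put $e_m=\|f^*-f_\circ\|^2_{\mu_m}$ and $I=\{m:e_m>R^2\}$. W.h.p., $f^*\in V$ and $\sum_{m\in I}e_m\le kR^2$.

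*Proof.* Each sign is matched by at most half of $V$, so at most $5/9$ of $V$ survives an iteration.

Wherever $f^*$ fails to match the sign, $|\hat f_m-f_\circ|\le|\hat f_m-f^*|$. By (F1), such features carry at most $1/20$ of the sampling weight. Thus $f^*$ survives w.h.p.

By (F1) and the Chernoff bound, w.h.p. every agent with $n_me_m\ge C_1\Lambda$ objects. For an agent with $e_m>C_1\Lambda/n$, this condition holds with probability at least $\min\{1,ne_m/(2C_1\Lambda k)\}$, independently across agents. So w.h.p. the loop continues whenever the errors of these agents sum to more than $C\Lambda^2k/n$. Choose $C_2$ accordingly. ∎

Since $\mathbb En_m\le n(1+\ln k)/k$, this stage respects the allowances in Proposition E.1. If $k\ge M$, then $\|f^*-f_\circ\|_\mu^2\le2kR^2/M$, and returning $f_\circ$ suffices by Markov's inequality. Assume therefore that $k<M$. Then $|I|\le k$ and $\|f^*-f_\circ\|_\mu^2\le2R^2$.

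Let $h_f$ be $f-f_\circ$ clipped to $[-\tau,\tau]$, where $\tau=R\sqrt{MB/\Lambda}$. Each agent uploads $B$ fresh features. Delete from $V$ every $f$ for which the empirical mean of $h_f^2$ exceeds $C_3R^2$. By the Chernoff bound, w.h.p. $f^*$ survives and $\mu$ lies in the known convex set of distributions
$$\mathcal M=\{\mu':\|h_f\|_{\mu'}^2\le C_4R^2\text{ for all }f\in V\}.$$
Under any $\mu'\in\mathcal M$, each $f\in V$ is clipped with probability at most $\pi_0:=C_4\Lambda/(MB)$. We condition on these events.

### E.2 A Query Design That Does Not Need the Distribution

For an array $b=(b_f(z))$, let $\|b\|$ be its norm in $L^2(\nu\otimes\mu)$, and define
$$\|b\|_\square=\max_{|\phi|\le1}\big\|\mathbb E_{z\sim\mu}\,\phi(z)b_\cdot(z)\big\|_\nu=\max_{\|g\|_\nu\le1}\mathbb E_{z\sim\mu}|\langle g,b_\cdot(z)\rangle_\nu|.$$

**Lemma E.3.** Let $\nu$ be a measure on $\mathcal F$ of mass at most one, and let $\mu$ be any distribution. Suppose that, on their supports, $f-a_f-b_f$ does not depend on $f$. Then
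$$\sum_{f,f'}\nu(f)\nu(f')\,\mu(|f-f'|\ge\Delta)\le\frac1M+C\Lambda\Big(\frac{\kappa\|a\|^2}{\Delta^2}+\frac{\sqrt{\kappa B}\,\|b\|_\square}{\Delta}\Big).$$

*Proof.* Normalizing $\nu$ only strengthens the claim, so let it have mass one. For $u\in(0,1]$, let $S=\{z:\mathbb P(|f(z)-f'(z)|\ge\Delta)\ge u\}$, and suppose $\beta=\mu(S)>0$.

Apply (F4) to the map $\phi\mapsto\sum_{z\in S}\mu(z)\phi(z)b_\cdot(z)$. The features with $w(z)\le2\mu(z)/\beta$ have $\mu$-mass at least $\beta/2$. Condition $\mu$ on them. Under the conditional law, $a$ has squared norm at most $2\|a\|^2/\beta$, and $b$ has squared operator norm at most $2\pi\|b\|_\square^2/\beta^2$.

Definition 2.1 with $k'=\lceil1/u\rceil$ now gives
$$\Delta^2\le\kappa k'\,\mathrm{KF}_{k'B}\le C\kappa\Big(\frac{\|a\|^2}{u\beta}+\frac{B\|b\|_\square^2}{(u\beta)^2}\Big).$$
So $u\beta$ is at most a constant times the bracket in the statement. Integrating $\beta$ over $u\in[1/M,1]$ proves the lemma. ∎

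Now let $\nu$ be a distribution with support $V$. An *atom* is an array $g(f)\phi(z)$ with $\mathbb E_\nu g=0$, $\|g\|_\nu\le1$ and $|\phi|\le1$. On arrays $\psi$ with $\mathbb E_\nu\psi_f\equiv0$, let $\Gamma$ be the norm whose unit ball is the convex hull of the atoms. With inner products in $L^2(\nu\otimes\mu')$, define
$$\mathrm{Val}(\psi,\mu')=2\langle\psi,h\rangle-\|\psi\|^2-\Gamma(\psi)^2/q,\qquad p(\mu')=\mathbb E_{f,f'\sim\nu}\,\mu'(|h_f-h_{f'}|\ge\Delta).$$

**Lemma E.4.** There is a $\psi$ such that, for all $\mu'\in\mathcal M$,
$$\mathrm{Val}(\psi,\mu')\ge\frac{k^2R^2}{M}\Big(\frac{p(\mu')}{C_5}-\frac\Lambda k\Big).$$

*Proof.* Both sides are affine in $\mu'$. The left side is concave in $\psi$ and tends to $-\infty$ uniformly as $\psi$ grows. By the minimax theorem, we may fix $\mu'$ and bound $\theta=\max_\psi\mathrm{Val}(\psi,\mu')\ge0$.

Let $a$ be a maximizer, and put $b=h-\mathbb E_\nu h-a$. Perturbing $a$ by an atom gives $\|b\|_\square\le\Gamma(a)/q$. Rescaling $a$ gives $\langle a,b\rangle=\Gamma(a)^2/q$. Consequently,
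$$\theta=\|a\|^2+\Gamma(a)^2/q\ge\|a\|^2+q\|b\|_\square^2,\qquad\|b\|\le\|h\|\le CR.$$

Lemma E.3 concerns unclipped functions, so we apply it on a sample. Let $s=\lfloor1/(4\pi_0)\rfloor$. If $s=0$, then $\Lambda/k\ge1/(4C_4)$ and the claim is trivial. Otherwise draw $s$ features from $\mu'$, with empirical law $\tilde\mu$. Restrict $\nu$, without normalizing, to the functions clipped at none of them.

Let $\tilde p$ be the left side of Lemma E.3 for these two measures. Fix a pair $f,f'$ and one sample point. Both functions are unclipped at all other sample points with probability at least $1/2$, independently of the fixed point. Hence $\mathbb E\tilde p\ge p(\mu')/2-\pi_0$.

On the other side, the squared norm of $a$ under $\nu\otimes\tilde\mu$ has mean $\|a\|^2$. By symmetrization and contraction, the $\square$-norm of $b$ under $\nu\otimes\tilde\mu$ has mean at most $\|b\|_\square+2\|b\|/\sqrt s$. Restricting $\nu$ only decreases both norms. Taking expectations in Lemma E.3 gives
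$$p(\mu')\le C\Lambda\Big(\frac1M+\frac{\kappa\theta}{\Delta^2}+\frac{\sqrt{\kappa\theta/k}}{\Delta}+\frac\epsilon\Delta\Big)\le C\Lambda\Big(\frac1k+\frac{\kappa\theta}{\Delta^2}\Big).$$
The claim follows from $\Lambda\kappa/\Delta^2\le4M/(k^2R^2)$. ∎

### E.3 Proof of Proposition E.1

The last stage of Scout has $N=\lceil M/k\rceil$ rounds and starts from the uniform distribution $\nu$ on $V$.

In each round, take $\psi$ from Lemma E.4. Write $\psi_f(z)=\mathbb E[g(f)\phi(z)]$ for a random pair $(g,\phi)$ with $\mathbb E_\nu g=0$, $\|g\|_\nu\le\Gamma(\psi)$ and $|\phi|\le1$. Draw $q$ shared independent copies $(g_j,\phi_j)$. Two kinds of message are then sent.

- One uniformly random agent requests the labels of a fresh block. It sends $Y_j=\frac1n\sum_i\phi_j(z_i)(y_i-f_\circ(z_i))$ for $j\le q$, rounded independently and without bias to multiples of $1/n$.
- Another $q$ independent uniformly random agents send one fresh feature each. These features $z_1',\ldots,z_q'$ are i.i.d. from $\mu$.

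The agents for all rounds are drawn in advance, so the data can be collected beforehand. W.h.p. $C\Lambda$ blocks suffice. The stage uses at most $2Mn/k$ labels and $C\Lambda MB$ bits.

With $G_f=\mathbb Eg(f)^2$, the server computes
$$X(f)=\frac1q\sum_jg_j(f)\big(Y_j-\phi_j(z_j')h_f(z_j')\big),\qquad\hat w(f)=\frac1q\sum_j\psi_f(z_j')^2+\frac{G_f}q,$$
$$\hat d(f)=\frac1q\sum_j\nu\{f':|h_f(z_j')-h_{f'}(z_j')|\ge\Delta\}.$$
It then replaces $\nu$ by the distribution proportional to $\nu e^u$, where
$$u(f)=\chi(\eta X(f))+2\min\{1,\sigma\hat w(f)\}+\gamma\hat d(f).$$
Here $\chi$ clips to $[-1,1]$, $\eta=c_1/R^2$, $\sigma=C_6\eta^2R^2$ and $\gamma=c_2k^2/M$. The constants are chosen in the order $C_6,c_1,c_2$. The output is a draw from the distribution $\nu$ of a uniformly random round.

**Moments.** Condition on the earlier rounds. Put $w=\mathbb E\hat w=\|\psi_f\|_\mu^2+G_f/q$ and $d=\mathbb E\hat d$. Since $\psi_f^2\le G_f\le qw$, we have $\mathbb E\hat w^2\le2w^2$.

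Let $X'$ be $X$ with every $Y_j$ set to zero when the labeling agent lies in $I$. Then $\mathbb P(X'\ne X)\le k/M$. We need three facts about $X'$.

(i) $\mathbb E\,\mathbb E_\nu X'=-\langle\psi,h\rangle$, because $\mathbb E_\nu g_j=0$.

(ii) $|\mathbb EX'(f^*)|\le3R\sqrt{w\Lambda k/M}$. Indeed, the mean would vanish if no agent were dropped and nothing were clipped. Dropping $I$ changes it by at most $\|\psi_{f^*}\|_\mu\sqrt{kR^2/M}$, by Lemma E.2 and Cauchy–Schwarz. Clipping changes it by at most $\sqrt{qw}\cdot2R^2/\tau$.

(iii) $\mathbb EX'(f)^2\le CR^2w(f)$ for every $f\in V$. To see this, condition on the labeling agent $m$ and its data. The $q$ summands are then i.i.d., with mean
$$\mathbf 1\{m\notin I\}\,\frac1n\sum_i\psi_f(z_i)(y_i-f_\circ(z_i))-\langle\psi_f,h_f\rangle_\mu.$$
For $m\notin I$, the first term has second moment at most $\|\psi_f\|_{\mu_m}^2(R^2+4/n)$. So the conditional mean has second moment at most $CR^2\|\psi_f\|_\mu^2$. Since $|\phi|\le1$, each summand has second moment at most $CR^2G_f$. The conditional variance therefore contributes at most $CR^2G_f/q$.

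**The weight of $f^*$.** Using $\chi(x)\ge\max\{-1,x-x^2\}$ with (ii) and (iii),
$$\mathbb E\chi(\eta X'(f^*))\ge-\min\{1,\sigma w\}-3\Lambda k/M.$$
For $x\ge0$ and $t\in[0,1]$ we have $\min\{1,x\}\ge tx-t^2x^2/4$. Taking $t=\min\{1,1/(\sigma w)\}$ gives $2\mathbb E\min\{1,\sigma\hat w\}\ge\min\{1,\sigma w\}$. Therefore
$$\mathbb Eu(f^*)\ge\gamma d(f^*)-5\Lambda k/M.\tag{3}$$

**The total weight.** Since $e^{\chi(x)}\le1+x+x^2$, on the event $X=X'$ we have
$$e^u\le1+\eta X'+\eta^2X'^2+C\sigma\hat w+e^3(e^{\gamma\hat d}-1).$$
Off this event, the same bound holds with $3$ added.

Moreover, $\gamma\le q$ and $\gamma d\le4C_4\gamma R^2/\Delta^2\le1$. Thus $\mathbb Ee^{\gamma\hat d}\le(1+2\gamma d/q)^q\le1+C\gamma d$. Also $\mathbb E_\nu w\le\|\psi\|^2+\Gamma(\psi)^2/q$ and $\mathbb E_\nu d=p(\mu)$. By (i), (iii) and then Lemma E.4,
$$\mathbb E\,\mathbb E_\nu e^u\le1-\frac\eta2\mathrm{Val}(\psi,\mu)+C\gamma p(\mu)+\frac{3k}M\le1+\frac{C\Lambda k}M.\tag{4}$$

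**Conclusion.** By (3) and (4), each round raises $\ln\nu(f^*)$ by at least $\gamma d(f^*)-C\Lambda k/M$ in expectation. The total increase is at most $\ln|\mathcal F|$. The average of $\mathbb Ed(f^*)$ over the rounds is therefore at most $C\Lambda/(\gamma N)\le C\Lambda/k$. Undoing the clipping adds at most $2\pi_0\le C\Lambda/k$. ∎

### E.4 Proof of Theorem 4.2(a)

An epoch of length $E$ has $O(\Lambda)$ levels, each using $C\Lambda$ blocks. So take $n=\lfloor E/(C\Lambda^2)\rfloor$. Epochs with $n=0$, and the first epoch after them, cost at most $CM\Lambda^2$ in total. In all epochs with $n\ge1$, we have $\epsilon\le C\Lambda^{5/2}\sqrt{\kappa/(ME)}$.

Say that level $i$ *fails* at $x$ if $|\hat f_i-f^*|\ge\Delta_i$ on some arm of $A_i(x)$. By Proposition E.1, the probability of failure, averaged over agents, is at most $CK\Lambda\epsilon/\Delta_i$.

If no level before $i$ fails, then $A_i(x)$ contains the best arm, and all its arms have gap at most $8\Delta_i$. The sets are nested, so every arm of $A_j(x)$ has gap at most
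$$8\Delta_j+\sum_{i<j}8\Delta_i\mathbf 1\{\text{level }i\text{ fails at }x\}.$$
The sum has mean at most $CK\Lambda^2\epsilon$ per step.

Each requested label at level $j$ pays $8\Delta_j$ in addition, for an expected total of at most $C\Lambda^2Mn\epsilon$ per level. Exploration in the epoch therefore costs at most $CK\Lambda^2ME\epsilon$. Playing the final set during the next epoch costs the same order, because its level satisfies $\Delta_j<\epsilon$.

Summing over the doubling epochs gives the regret bound. There are $O(\Lambda^2)$ calls of Scout, which gives the bit count. ∎

## F Proofs of the Lower Bounds

### F.1 An Information Inequality

Give each agent $n$ fixed features $z_i$ with independent labels $\varepsilon_i\in\{\pm1\}$. The labels have mean $2\alpha v_f(z_i)$ under $P_f$, where $|v|\le1$, and mean zero under $P_0$. Agents may read their labels adaptively.

View $v_z=(v_f(z))_f$ as a vector in $L^2(\nu)$, and write $v_z=a_z+b_z$ with $\|b_z\|\le1$. Given $L$, call an agent *exceptional* if $\|\sum_ib_{z_i}\otimes b_{z_i}\|_{\mathrm{op}}>L$.

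**Lemma F.1.** Let $t=n\alpha^2\le1/8$. For a deterministic protocol with transcript $\omega$,
$$\mathbb E_{f\sim\nu}\mathrm{KL}(P_0^\omega\|P_f^\omega)\le C\Big(\alpha^2\,\mathbb E_0\sum_{\text{labels read}}\|a_{z_i}\|^2+\alpha^2L\,\mathbb E_0|\omega|+Mt^2+t\cdot\#\{\text{exceptional agents}\}\Big).$$

*Proof.* The inputs producing $\omega$ form a product set $\prod_mE_m$. Hence $P_f(\omega)/P_0(\omega)=\prod_mr_m$, where $r_m=\mathbb E_0[Z_m\mid\omega]$ and
$$Z_m=\prod_i(1+u_i\varepsilon_i),\qquad u_i=2\alpha v_f(z_i).$$
Since $\mathbb E_0r_m=1$, the divergence equals $\sum_m\mathbb E_0[r_m-1-\ln r_m]$. We use
$$r-1-\ln r\le\frac{(r-1)^2}r\le2(r-1)^2+\frac{4(r-1)^4}r.$$

The last function is convex, so Jensen's inequality lets us replace $r_m$ by $Z_m$ in it. Under $P_0$, the moments of $Z_m$ of orders $3$, $2$ and $-1$ are $\prod(1+3u_i^2)$, $\prod(1+u_i^2)$ and $\prod(1-u_i^2)^{-1}$. The first-order terms cancel, giving $\mathbb E_0(Z_m-1)^4/Z_m\le Ct^2$. Likewise, $\mathbb E_0(Z_m-1-\sum u_i\varepsilon_i)^2\le Ct^2$.

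Put $e_i=\mathbb E_0[\varepsilon_i\mid\omega]$. After averaging over $f$, agent $m$ contributes at most
$$Ct^2+C\alpha^2\,\mathbb E_0\Big\|\sum_ie_ia_{z_i}\Big\|^2+C\alpha^2\,\mathbb E_0\Big\|\sum_ie_ib_{z_i}\Big\|^2.$$

Flipping an unread label changes nothing, so $e_i=\mathbb E_0[\varepsilon_i\mathbf 1\{i\text{ is read}\}\mid\omega]$. By Jensen's inequality and orthogonality of martingale increments, the first expectation is at most $\mathbb E_0\sum_{\text{read}}\|a_{z_i}\|^2$.

The second expectation is always at most $n$. For a non-exceptional agent it is at most $L\,\mathbb E_0\|e\|^2$. Finally,
$$\exp(\|e\|^2)\le\mathbb E_0[\exp\langle e,\varepsilon\rangle\mid E_m]\le\exp(\|e\|^2/2)/P_0(E_m).$$
Thus $\|e\|^2$, summed over agents, is at most $2\ln(1/P_0(\omega))$. The mean of this quantity is at most $2\mathbb E_0|\omega|$. ∎

We apply the lemma conditionally on all features and all randomness of the algorithm, and then average. Rewards are $(1+\varepsilon_i)/2$. Two observations are used repeatedly.

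- Suppose the features are i.i.d. and $\|\mathbb Eb_z\otimes b_z\|_{\mathrm{op}}\le\lambda$. With $L=2n\lambda$, an agent is exceptional with probability at most $1/(n\lambda^2)$, by Chebyshev's inequality in Frobenius norm.
- If the average divergence is at most $10^{-3}$, then the average total variation is at most $0.03$, by Pinsker's inequality.

### F.2 Proof of Theorem 4.1(b)

Take a witness with ratio at least $\rho_B/2$. Condition $\nu$ on the functions of mass at least $1/(100|\mathcal F|)$. Then condition $\mu$ on the features where these functions do not all agree, rescaling $r$ accordingly. The ratio remains at least $\rho_B/3$, and two draws are $r$-far with probability at least $1/6$. Moreover, $\theta=\mathrm{KF}_B(\nu,\mu)\ge c\delta^2/|\mathcal F|^3$.

Let $\bar f=\mathbb E_\nu f$ and $v_f=f-\bar f$. Give all agents the feature law $\mu$ and the offset $\frac12-\alpha\bar f(z)$. Let $a_z$ be the projection of $v_z$ on the top $B$ eigenvectors of $\mathbb E_\mu v_z\otimes v_z$. Then $\mathbb E\|a_z\|^2=\theta$, and we may take $\lambda=\theta/B$.

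Choose $\alpha^2=c/(\theta MT)$ with $c$ small. If $M,T\ge(B/\theta)^3$, Lemma F.1 bounds the average divergence by $10^{-3}$.

Under $P_0$, the output is independent of $f\sim\nu$. So it is at distance less than $\alpha r/2$ from $\alpha f$ with probability at most $\sqrt{5/6}<0.92$. Under $P_f$, this probability is at most $0.95$ on average. The risk is therefore at least $c\alpha^2r^2\ge c\rho_B/(MT)$. ∎

### F.3 Proofs of Theorems 4.2(b) and 4.4(a)

**A regular witness.** Take a witness with ratio at least $\kappa_B/2$ and $k\le|\mathcal F|$. One exists because larger $k$ gives ratio at most $2$, which a two-point prior attains with $k=2$. We may also assume $\Delta\ge\delta$.

Put $\theta=\mathrm{KF}_{kB}(\nu,\mu)$. Split $v_z=a_z+b_z$ as in Appendix F.2, now using the top $kB$ eigenvectors.

Let $f_\circ(z)$ be a $\nu$-median of $f(z)$. At each feature in the support of $\mu$, $f(z)$ deviates from $f_\circ(z)$ by at least $\Delta/2$ in some fixed direction with probability at least $1/(4k)$. One direction serves half of the $\mu$-mass. By choosing the sign of the gain, we may assume that this direction is upward and that $\alpha>0$.

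Condition $\mu$ on those of these features that satisfy $\|a_z\|^2\le4\theta$. The result is a distribution $\mu'\le4\mu$, for which we may take $\lambda=4\theta/(kB)$.

Call $z$ *high* for $f$ if $f(z)\ge f_\circ(z)+\Delta/2$, and *low* if $f(z)\le f_\circ(z)$. Let $p_f$ be the $\mu'$-mass of the high features. Then $\mathbb E_\nu p_f\ge1/(4k)$. Integrating the tail of $p_f$ gives a threshold $p\ge1/(8k)$ such that $A=\{f:p_f\ge p\}$ satisfies
$$w:=1/\nu(A)\le8kp\ln(8k).$$
Set $\nu'=\frac12\nu+\frac12\nu(\cdot\mid A)$, so that $\nu'\le w\nu$.

*Proof of Theorem 4.4(a).* Fix $f\in A$ and draw $f'\sim\nu$. The fraction of the high set of $f$ that is low for $f'$ has mean at least $1/2$. It is therefore at least $1/10$ with probability at least $4/9$. So $(\nu',\mu')$ is an FL witness with $r^2=p\Delta^2/40$. Also $\mathrm{KF}_B(\nu',\mu')\le4w\theta$. Hence $\rho_B\ge c\kappa_B/\ln(8k)$. ∎

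*Proof of Theorem 4.2(b).* Each context is built from a feature $z\sim\mu'$. The *risky* arm has a Bernoulli reward with mean $\frac12+\alpha v_f(z)$. All other arms have feature $\perp$ and the deterministic reward $\frac12+\alpha(f_\circ(z)+\Delta/4-\bar f(z))$.

A *mistake* is to pull the risky arm at a low feature or to skip it at a high one. Each mistake costs at least $\alpha\Delta/4$.

To control the number of labels read, we audit the algorithm. Order the $MT$ agent-steps by time and then by agent. Mark each independently with probability $\beta=3/(pMT)$, using shared randomness that the algorithm ignores. At a marked step, the agent announces whether it is about to pull the risky arm, and the run halts at the first yes.

In expectation, the halted run reads at most $1/\beta$ labels and sends at most $MB+3/p$ bits. By Lemma F.1, the divergence averaged over $\nu'$ is at most
$$Cw\Big(\alpha^2\theta pMT+Mt^2+\frac{Mt}{T\lambda^2}\Big),\qquad t=T\alpha^2.$$
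Choose $\alpha^2=c/(w\theta pMT)$ with $c$ small. The bound is then at most $10^{-3}$ whenever $M,T\ge(kB/\theta)^3$. This holds for large $M,T$, because $kB/\theta\le10|\mathcal F|^4/\delta^2$.

Let $\mathcal E_f$ be the event that some marked step, up to and including the halt, is a mistake for $f$. It is determined by the features, the marks and the transcript. Consider $P_0$ with an independent $f\sim\nu'$, and let $H$ be the probability of halting.

If the run halts, its last feature is low for at least half of $\nu$. If it does not halt, every marked step skips the risky arm. For $f\in A$, some marked feature is high except with probability $e^{-3}$. Thus $\mathcal E_f$ has probability at least
$$\tfrac14H+\tfrac12(1-H-e^{-3})\ge0.22.$$

It follows that $P_f(\mathcal E_f)\ge0.19$ for some $f$. The marks are independent of the unhalted run, so that run makes at least $0.19/\beta$ mistakes in expectation. Its regret is at least
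$$c\,\alpha\Delta pMT\ge c\sqrt{\frac{\Delta^2MT}{k\theta\ln(8k)}}\ge c\sqrt{\frac{\kappa_BMT}{\ln|\mathcal F|}}.\qquad∎$$

### F.4 Proof of Theorem 4.4(b)

Proposition 4.5(b), with $j=2$ and $d=1$, gives $\kappa_1\le64$. For uniform $\nu$ and $\mu$, distinct functions have squared distance $2/D$, and every eigenvalue is at most $1/D^2$. So $\rho_B\ge2D/B$.

For the regret bound, let $z$ be uniform on $[D]$. In instance $i$, the risky arm is Bernoulli with mean $\frac12+\alpha\mathbf 1\{z=i\}$, and the other arms pay $\frac12+\frac\alpha2$.

Let $H_t(z)$ be the sum, over the first $t$ steps, of the shared probability of pulling the risky arm at $z$. The regret in instance $i$ equals
$$\frac{\alpha M}{2D}\,\mathbb E_i\Big[T-H_T(i)+\sum_{z\ne i}H_T(z)\Big].$$

Let $t^*$ be the first step with $\sum_zH_t(z)\ge T/8$, or $T$ if there is none. Put $\mathcal E_i=\{H_{t^*}(i)\le T/D\}$. On $\mathcal E_i$, the bracket above is at least $T/16$. Since $\sum_zH_{t^*}(z)\le T/4$, every transcript satisfies $\mathcal E_i$ for at least three quarters of the indices $i$.

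Modify the instances so that, after an agent has made $s=\lceil8T/D^2\rceil$ risky pulls at a feature, its further rewards there are fair coins. While $H_t(i)\le T/D$, an agent's conditional probabilities of a risky pull at $i$ sum to at most $T/D^2$. By the martingale Chernoff bound, the modification changes the probability of $\mathcal E_i$ by at most $Me^{-T/D^2}\le0.01$.

Apply Lemma F.1 to the modified instances with $v_f=f$, $a=0$, $n=sD$ and $L=s/D$. Take $\alpha^2=cD^3/(MTB)$ with $c$ small. Because $M\ge D^4$, the average divergence is at most $10^{-3}$.

Some original instance therefore has $P_i(\mathcal E_i)\ge0.7$. Its regret is at least $c\alpha MT/D\ge c\sqrt{DMT/B}$. ∎

## G Proofs for Section 4.2

*Proof of Proposition 4.5.* (a) The covariance has rank at most $d$. Its top $B$ eigenvalues thus carry at least a $\min\{1,B/d\}$ fraction of the trace.

(b) Fix a witness. Cut the $u$-axis at the $\mu$-quantiles of orders $i/(4jk)$. This gives at most $8jk$ cells, each a single point or an open interval of mass at most $1/(4jk)$.

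Let $\Pi$ project onto the functions that are linear in $w$ on each cell. Its rank is at most $8jkd$. A difference $f-f'$ has this form outside at most $2j$ open cells, whose total mass is at most $1/(2k)$. Hence $\mathbb E\|\Pi(f-f')\|^2\ge\Delta^2/(2k)$, and
$$\mathrm{KF}_{kB}\ge\frac{\Delta^2}{4k}\min\Big\{1,\frac B{8jd}\Big\}.$$

(c) Let $t=d/16$. For $S\subset[d]$ with $|S|=t$ and $\sigma\in\{\pm1\}^S$, put
$$f_{S,\sigma}(z)=\max\Big\{0,\sum_{i\in S}\sigma_iz_i-t+1\Big\}=\mathbf 1\{z_S=\sigma\}.$$
Uniform $\nu$ and $\mu$ form a witness with $\Delta=1$ and $k=2^t$.

The covariance is diagonal in the Fourier basis. A character of degree $i\ge1$ has eigenvalue $4^{-t}\binom ti/\binom di\le4^{-t}16^{-i}$. Separating the degrees at most $t/4$ from the rest gives
$$\mathrm{KF}_k\le4^{-t}\Big(\sum_{1\le i\le t/4}\binom ti+2^t16^{-t/4}\Big)\le4^{-t}\,2^{0.812t}.$$
Since $\mathrm{KF}_{kB}\le B\,\mathrm{KF}_k$, we conclude that $\kappa_B\ge2^{t/6}/B=2^{d/96}/B$. ∎
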